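# Exact Reduction of Gaussian Network Maximal Correlation to Max-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Maximal Correlation (NMC) assigns one transformation to each variable of a network so that the total correlation over the edges is as large as possible. For jointly Gaussian variables, Feizi, Makhdoumi, Duffy, Kellis and Médard stated conditions under which the optimal transformations are linear, so that NMC becomes a Max-Cut problem. We show that their statement needs a correction, and that it can apply only when the maximum cut is trivial. We then prove the reduction for arbitrary sign patterns, without assuming that the semidefinite relaxation is tight. Our main theorem is deterministic, and its spectral condition is sharp up to a constant. For example, if the correlations have comparable magnitudes and the smallest eigenvalue of the correlation matrix is at least $1-c/\log n$, then NMC exceeds the Max-Cut value by less than the weight of one edge. If in addition every variable contributes a small amount to the Max-Cut value, all optimal transformations are linear. For the Gram matrix of $n$ random unit vectors in $\mathbb R^d$, with high probability, the reduction is exact when $d\ge Cn$ and fails when $d\le cn$. We also prove a smoothed version and extend NMC-based inference of graphical models to these settings.

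## 1 Introduction

A basic question about a nonlinear measure of association is what it returns when the underlying relationships are linear. For the maximal correlation of two variables [3, 4], the answer is classical: on a Gaussian pair, linear transformations are optimal [5]. Network Maximal Correlation (NMC) extends this measure to many variables [1, 2]. Restricted to linear transformations, it chooses one sign per variable, which is a Max-Cut problem. If that restriction loses nothing, NMC can undo unknown bijections applied to Gaussian data and recover their graphical model.

Theorem 9 of reference [1] asserts that, on the complete graph, the transformations $s_iX_i$ with $s_i\in\{-1,1\}$ are optimal if

$$\sum_{j\ne i}(1-s_is_j)\rho_{ij}\ge0\quad\text{and}\quad\sum_{j\ne i}s_is_j\rho_{ij}\ge\sum_{j\ne i}\rho_{ij}^2,\qquad 1\le i\le n. \tag{1.1}$$

The Max-Cut reduction and the graphical model theorem of [1] are derived from this statement. Summing the first inequality over $i$ shows that the all-ones vector is at least as good as $s$. The statement can therefore apply only when the maximum cut is trivial. Example 1 below shows that (1.1) is not sufficient either.

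The strongest related result we know is that of Guo and Zhang [6]; see also [7]. They prove that, for any nonnegative edge weights, nonlinear transformations cannot increase the top eigenvalue of a weighted Gaussian correlation matrix. By rescaling and duality, NMC is then at most the value of the semidefinite relaxation of Max-Cut [8]. This identifies NMC with Max-Cut when the relaxation is tight, which is a strong restriction. For independent $N(0,r^2)$ correlations, the relaxation has value $(1+o(1))rn^{3/2}$ [9], while a union bound puts the Max-Cut value below $(\sqrt{\log2}+o(1))rn^{3/2}$.

In this paper, we prove the reduction without either restriction. Section 3 gives deterministic conditions that involve no candidate cut, and shows that the spectral one is sharp up to a constant. Section 4 shows that the reduction is exact for random correlations of size up to $c/\sqrt n$, and locates the threshold for random Gram matrices up to a constant factor. It also treats small random perturbations of arbitrary weak correlations. Section 5 applies these results to graphical models.

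Our approach is to show that a nonlinear optimum needs many small Lagrange multipliers, and that a global optimum cannot have that many. The second step is a deterministic form of a stability heuristic from spin glass physics [10]. Testing subsets of the weakly held spins, while accounting for their mutual frustration, was proposed heuristically by Yan, Baity-Jesi, Müller and Wyart [11]. We also use the cavity idea of deleting one vertex [12] and adapt the isolation argument of Beier and Vöcking [13]. A related gap estimate for Gaussian weights appears in [14, Lemma E.1].

## 2 NMC for Jointly Gaussian Variables

This section fixes the notation, reduces NMC to a finite optimization, and revisits condition (1.1).

### 2.1 Notation

Let $X_1,\dots,X_n$, $n\ge3$, be standard jointly Gaussian variables with correlation matrix $R=(\rho_{ij})$. Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$. Put $A_{ij}=\rho_{ij}$ if $\{i,j\}\in E$, and $A_{ij}=0$ otherwise. For $S\subseteq V$, let $A_S$ be the principal submatrix on $S$, and define

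$$H_S(x)\triangleq\sum_{i<j,\ i,j\in S}A_{ij}x_ix_j,\qquad M(S)\triangleq\max_{s\in\{-1,1\}^S}H_S(s).$$

We write $H=H_V$ and call $M=M(V)$ the *Max-Cut value*. Since $H$ is affine in each coordinate, $H\le M$ on $[-1,1]^n$. The *local field* of a sign vector $s$ at $i$ is $h_i(s)\triangleq s_i\sum_jA_{ij}s_j$. Changing the sign of $s_i$ lowers $H$ by $2h_i(s)$. Logarithms are natural.

### 2.2 Definition and General Properties

**Definition 1 (NMC [1])** The network maximal correlation is

$$\rho_G\triangleq\sup_{\phi_1,\dots,\phi_n}\sum_{\{i,j\}\in E}\mathbb E[\phi_i(X_i)\phi_j(X_j)],$$

where each $\phi_i(X_i)$ has mean zero and variance one. We call the instance *exact* if every optimal solution satisfies $\phi_i(X_i)=s_iX_i$ almost surely for some sign vector $s$.

We always have $\rho_G\ge M$. In an exact instance, $\rho_G=M$ and the optimal solutions are precisely the maximum cuts.

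For $a\in[-1,1]^n$, we write throughout

$$b_i\triangleq\sqrt{1-a_i^2},\qquad Q(a)\triangleq\sum_{i<j}A_{ij}^2b_ib_j.$$

**Proposition 1** *The supremum in Definition 1 is attained, and*

$$\rho_G=\max_{a\in[-1,1]^n}\ H(a)+Q(a). \tag{2.1}$$

*If $(\phi_i)$ is optimal, then $a_i=\mathbb E[X_i\phi_i(X_i)]$ is a maximizer of (2.1), and $b_i$ is the $L^2$ distance from $\phi_i$ to the linear functions.*

**Proof** See Section 7.1. ∎

**Example 1** Let $G$ be complete with $n=5$. Set $\rho_{12}=\rho_{34}=1/2$, set the four correlations between $\{1,2\}$ and $\{3,4\}$ to $-1/10$, and set $\rho_{i5}=1/20$ for $i\le4$. This matrix is strictly diagonally dominant, hence positive definite. Condition (1.1) holds for $s=(1,\dots,1)$, because $0.35\ge0.2725$ and $0.2\ge0.01$.

A sign vector that splits $\{1,2\}$ or $\{3,4\}$ has value at most $0.6$. Otherwise, the value is at most $0.8$ if the two pairs agree and is $1.4$ if they disagree. Thus $M=1.4$. At $a=\sqrt{1-x^2}\,(1,1,-1,-1,0)$, the objective (2.1) equals $1.4+0.01x-0.86x^2$, which exceeds $M$ for small $x>0$. Hence no linear solution is optimal, contrary to Theorem 9 and Corollary 1 of [1]. The gap in that proof is an application of Gerschgorin's theorem without absolute values.

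The statement is repaired by imposing the second inequality of (1.1) on all sets of vertices.

**Proposition 2** *Let $G$ be any graph and $s$ a sign vector.*

*(a) The transformations $s_iX_i$ are optimal if, for every $T\subseteq V$,*

$$\sum_{i\in T,\,j\notin T}s_is_jA_{ij}\ge\sum_{i\in T,\,j\notin T}A_{ij}^2.$$

*(b) If they are optimal, then $\sum_ih_i(s)x_i^2\ge\sum_{i\ne j}A_{ij}^2x_ix_j$ for all $x\in[0,\infty)^n$.*

**Proof** See Section 7.2. ∎

Part (a) still requires every local field to be at least $\sum_jA_{ij}^2$. We next replace this requirement with a much weaker one.

## 3 Reduction of NMC to Max-Cut

This section contains our deterministic results. They use three parameters.

**Definition 2** Let $r_k$ be the maximum, over the rows of $A$, of the $k$-th largest absolute value in the row. For $2\le k\le n$, let

$$\nu_k\triangleq\frac1{k-1}\max_{|S|=k}\big(-\lambda_{\min}(A_S)\big).$$

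The *margin* of the instance is $\delta\triangleq\min_i\big[M-M(V\setminus\{i\})\big]\ge0$.

On the complete graph, $(k-1)\nu_k$ is the lower restricted isometry constant [15] of $R$.

**Theorem 1** *Let $G$ be any graph, $2\le k_0\le n$ and $\alpha>0$. Suppose that, in every set of $k_0$ vertices, the average of $|A_{ij}|$ over pairs is at least $\alpha$. Suppose also that*

$$\nu_{k_0}\le\frac\alpha{10}\quad\text{and}\quad\sum_{k=k_0+1}^nr_{k-k_0}^2\,\nu_k\le\frac{\alpha^2}{150}. \tag{3.1}$$

*Then:*

*(a) Every optimal solution has $\sum_ib_i\le2k_0$, and $0\le\rho_G-M\le2k_0^2r_1^2$.*

*(b) If $\delta>4k_0^2r_1^2$, the instance is exact.*

**Proof** See Section 7.3. ∎

**Note 1** Some margin is necessary. If $\delta=0$, then $h_i(s)=0$ for some maximum cut $s$ and some $i$. Unless row $i$ of $A$ vanishes, this violates the inequality in Proposition 2(b), so $\rho_G>M$.

When the correlations have comparable magnitudes, one eigenvalue suffices to check (3.1), and the conclusion improves.

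**Theorem 2** *Let $G$ be complete and $0<\alpha\le|\rho_{ij}|\le K\alpha$ for all $i\ne j$, with arbitrary signs. Suppose*

$$\lambda_{\min}(R)\ge1-\frac1{3500K^2\log n}. \tag{3.2}$$

*Then every optimal solution has $\sum_ib_i^2<8$, and*

$$0\le\rho_G-M\le\frac\alpha{18\log n}.$$

*If $\delta\ge\alpha/\log n$, the instance is exact. In particular, it is exact whenever $K=1$ and $n$ is even.*

**Proof** See Section 7.4. ∎

No upper bound on the spectrum is needed in Theorem 2. The next result shows that the summation condition in Theorem 1 cannot be relaxed by more than a constant factor.

**Proposition 3** *Let $G$ be complete, and let $\rho_{ij}=\mu\cos(\pi(i-j)/n)$ for $i\ne j$, where $\mu=100/\log n$. For large $n$, the hypotheses of Theorem 1 hold with $k_0=31$ and $\alpha=\mu/3$, provided $\alpha^2/150$ is replaced by $900\alpha^2$. However, $\rho_G-M\ge n$.*

**Proof** See Section 7.5. ∎

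## 4 NMC for Random and Perturbed Correlation Matrices

In this section $G$ is complete and $R$ is random. The results make no assumption on the margin.

**Theorem 3** *(a) For every $K\ge1$ there are $c,C>0$ with the following property. Let $r\le c/\sqrt n$. Let the $\rho_{ij}$, $i<j$, be independent and centered, with densities at most $K/r$ and $\mathbb E\exp(\rho_{ij}^2/(Kr)^2)\le2$. Then, with probability at least $1-C\log^6n/\sqrt n$, the matrix $R$ is positive definite and the instance is exact.*

*(b) There are absolute constants $c,C>0$ with the following property. Let $R$ be the Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^d$. If $d\ge Cn$, the instance is exact with probability at least $1-C\log^6n/\sqrt n$. If $2\le d\le cn$, then $\rho_G>M$ with probability at least $1-C/n$.*

**Proof** See Section 7.6. ∎

**Note 2** In part (b) with $d\ge Cn$, sign symmetry shows that the all-ones vector is a maximum cut with probability $2^{1-n}$. The hypothesis and conclusion of [1, Theorem 9] therefore hold together with probability at most $2^{1-n}$, whereas Theorem 3 gives the conclusion with probability tending to one.

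At the cost of a logarithm, the entries may have arbitrary means, as in smoothed analysis [13, 16].

**Theorem 4** *Let $n\ge4$. Let the $\rho_{ij}$, $i<j$, be independent, with $|\rho_{ij}|\le r$ and densities at most $1/\tau$. The probability that $R$ is a correlation matrix whose instance is not exact is at most $Cr^2\sqrt n\log n/\tau$, where $C$ is an absolute constant.*

**Proof** See Section 7.7. ∎

**Example 2** Take any correlation matrix $R_0\succeq I/2$ with off-diagonal entries of size at most $n^{-3/4}$. Perturb each pair by independent uniform noise of size $n^{-1}\log^2n$. With probability tending to one, the result is positive definite and its instance is exact.

## 5 Application in Inference of Nonlinear Gaussian Graphical Models

Exactness is the property needed for the inference result of [1, Theorem 11]. Suppose we observe $Y_i=f_i(X_i)$, where the $f_i$ are unknown Borel injections.

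**Corollary 1** *Let $R$ be positive definite, and let the instance be exact, for example by one of Theorems 1–4. Let $(g_i)$ be any optimal NMC solution for $(Y_i)$, and let $\Lambda$ be the correlation matrix of the variables $g_i(Y_i)$. Then $g_i(Y_i)=s_iX_i$ for a maximum cut $s$. For $i\ne j$, we have $(\Lambda^{-1})_{ij}=0$ if and only if $Y_i$ and $Y_j$ are independent given the other $Y_k$.*

**Proof** See Section 7.8. ∎

Reference [2] also recovers the graph by solving a separate maximal correlation problem for each pair. Corollary 1 concerns the single transformation per variable that NMC returns.

## 6 Conclusion

We proved that Gaussian NMC reduces exactly to Max-Cut on deterministic, random and perturbed instances with arbitrary signs. The deterministic spectral condition and the threshold $d\asymp n$ are sharp up to constants, which we did not optimize. We do not know whether the logarithm in Theorem 4 can be removed, or whether the transition in Theorem 3(b) occurs at a single ratio $d/n$.

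## 7 Proofs

### 7.1 Proof of Proposition 1

Expand $\phi_i=\sum_{k\ge1}c_{ik}\Psi_k$ in orthonormal Hermite polynomials. Then $a_i=c_{i1}$ and $b_i^2=\sum_{k\ge2}c_{ik}^2$. As in [6], we bound $|\rho_{ij}|^k$ by $\rho_{ij}^2$ for $k\ge2$. Mehler's formula [5] and the Cauchy–Schwarz inequality give

$$\mathbb E[\phi_i(X_i)\phi_j(X_j)]=\sum_{k\ge1}\rho_{ij}^kc_{ik}c_{jk}\le\rho_{ij}a_ia_j+\rho_{ij}^2b_ib_j.$$

Equality holds for all pairs when $\phi_i(x)=a_ix+b_i(x^2-1)/\sqrt2$. The maximum in (2.1) exists by compactness, and the claims follow. ∎

Since $H(a)\le M\le\rho_G$, every maximizer $a$ of (2.1) satisfies

$$\rho_G-M\le Q(a)\quad\text{and}\quad M-H(a)\le Q(a). \tag{7.1}$$

### 7.2 Proof of Proposition 2

Replacing $X_i$ by $s_iX_i$, we may assume $s=(1,\dots,1)$.

(a) The function $\sum_{i<j}(A_{ij}-A_{ij}^2)(1-a_ia_j)$ is nonnegative at the vertices of the cube by hypothesis. It is affine in each coordinate, so it is nonnegative on the whole cube. Since $1-a_ia_j\ge b_ib_j$, we get $H(s)-H(a)\ge Q(a)$.

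(b) At $a_i=\sqrt{1-\epsilon^2x_i^2}$, the objective equals

$$H(s)-\frac{\epsilon^2}2\Big(\sum_ih_i(s)x_i^2-\sum_{i\ne j}A_{ij}^2x_ix_j\Big)+O(\epsilon^4).$$

Letting $\epsilon\to0$ proves the claim. ∎

### 7.3 Proof of Theorem 1

We need two lemmas. In both, $\gamma\in\{0,1\}$ and $a$ maximizes $H+\gamma Q$ on the cube. Define

$$e_{ij}\triangleq A_{ij}a_ia_j+\gamma A_{ij}^2b_ib_j,\qquad\lambda_i\triangleq\sum_je_{ij}.$$

The case $\gamma=1$ is NMC. If $\gamma=0$ and $a$ is a maximum cut, then $\lambda_i=h_i(a)$.

**Lemma 1** *(a) We have $\lambda_i\ge0$ and $\lambda_ib_i=\gamma\sum_jA_{ij}^2b_j$.*

*(b) For every $T\subseteq V$, we have $\sum_{i\in T}\lambda_i\ge M(T)+H_T(a)$.*

*(c) If $a'$ maximizes the same objective with vertex $i$ deleted, then $\lambda_i\ge|\sum_{j\ne i}A_{ij}a'_j|$.*

**Proof** (a) The terms involving $i$ form the inner product of $(a_i,b_i)$ with

$$z=\Big(\sum_jA_{ij}a_j,\ \gamma\sum_jA_{ij}^2b_j\Big).$$

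The second coordinate of $z$ is nonnegative. Optimality on the upper half circle therefore gives $\lambda_i=\|z\|$ and $z=\lambda_i(a_i,b_i)$.

(b) Let $e(T)$ be the sum of $e_{ij}$ over pairs inside $T$, so that $e(T)\ge H_T(a)$. The pairs meeting $T$ contribute $\sum_{i\in T}\lambda_i-e(T)$ to the objective. Replace $a$ on $T$ by a maximum cut of $T$, with its global sign chosen to make the total between $T$ and $V\setminus T$ nonnegative. The same pairs now contribute at least $M(T)$, and optimality gives the claim.

(c) Let $F$ and $F'$ be the optimal values with and without $i$. Restricting $a$ gives $F-\lambda_i\le F'$. Extending $a'$ by the better sign at $i$ gives $F\ge F'+|\sum_{j\neq i}A_{ij}a'_j|$. ∎

**Lemma 2** *The sequence $\nu_k$ is nonincreasing. Suppose the averaging hypothesis of Theorem 1 holds and $\nu_{k_0}\le\alpha/10$. Label the vertices so that $\lambda_1\le\dots\le\lambda_n$. Then*

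$$\lambda_k\ge\frac{\alpha^2}{75\,\nu_k},\qquad k_0\le k\le n. \tag{7.2}$$

**Proof** Let $x$ be supported on $k+1$ vertices, and let $x^{(l)}$ be $x$ with coordinate $l$ set to zero. Summing over these $k+1$ vertices gives

$$(k-1)\,x^TAx=\sum_l(x^{(l)})^TAx^{(l)}\ge-(k-1)\nu_k\cdot k\|x\|^2.$$

Hence $\nu_{k+1}\le\nu_k$.

Now fix $k\ge k_0$, and put $S=\{1,\dots,k\}$, $\nu=\nu_k$ and $\mu=(k-1)\nu$. Then $A_S\succeq-\mu I$. Averaging over subsets of size $k_0$ shows that the mean of $|A_{ij}|$ on $S$ is at least $\alpha$. In particular, $\nu>0$. Let $m=\lfloor(\alpha/(10\nu))^2\rfloor\ge1$.

*Case 1: $2m\le k$.* We use random signs followed by a best response, as in the Gale–Berlekamp switching game [17]. Choose disjoint sets $T_1,T_2\subset S$ of size $m$ uniformly at random, and let $T=T_1\cup T_2$. Choose independent uniform signs $\sigma_i$ for $i\in T_1$. For every $j\in S\setminus T_1$, let $y_j=\sum_{i\in T_1}A_{ij}\sigma_i$, and let $x_j$ be its sign, with $x_j=1$ if $y_j=0$. Lemma 1(b) gives

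$$2m\lambda_k\ge H_{T_1}(\sigma)+\sum_{j\in T_2}|y_j|+H_{T_2}(x)+H_T(a).$$

We bound the expectations of the four terms.

- The first has mean zero.
- Khintchine's inequality with constant $1/\sqrt2$ [18] gives $\mathbb E_\sigma|y_j|\ge(2m)^{-1/2}\sum_{i\in T_1}|A_{ij}|$. So the second has mean at least $\alpha m^{3/2}/\sqrt2$.
- The third vanishes if $m=1$. Otherwise, condition on $T_1$ and $\sigma$. Then $x$ is fixed, $T_2$ is uniform in $S\setminus T_1$, and $H_{S\setminus T_1}(x)\ge-\mu(k-m)/2$. So its mean is at least $-\frac{\mu m(m-1)}{2(k-m-1)}\ge-\mu m^2/k\ge-\nu m^2$.
- Since $H_S(a)\ge-\mu k/2$, the fourth has mean $\frac{2m(2m-1)}{k(k-1)}H_S(a)\ge-2\nu m^2$.

Using $\alpha/(10\sqrt2\,\nu)\le\sqrt m\le\alpha/(10\nu)$, we obtain

$$\lambda_k\ge\frac{\alpha\sqrt m}{2\sqrt2}-\frac{3\nu m}2\ge\frac{\alpha\sqrt m}5\ge\frac{\alpha^2}{75\nu}.$$

*Case 2: $2m>k$.* Here $\mu<k\nu<\alpha^2/(50\nu)$. The matrix $I+A_S/\mu$ is a correlation matrix. Taking the signs of a Gaussian vector with this covariance, as in [8], gives

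$$M(S)\ge\frac2\pi\sum_{i<j\le k}A_{ij}\arcsin\frac{A_{ij}}\mu\ge\frac2{\pi\mu}\binom k2\alpha^2=\frac{k\alpha^2}{\pi\nu}.$$

Lemma 1(b) with $T=S$ yields $\lambda_k\ge\alpha^2/(\pi\nu)-\mu/2$, which implies (7.2). ∎

We now prove the theorem. Take $\gamma=1$, label the vertices as in Lemma 2, and put $N=\sum_ib_i$. For each $j$, inequality (7.2), the rearrangement inequality and (3.1) give

$$\sum_{k>k_0}\frac{A_{kj}^2}{\lambda_k}\le\frac{75}{\alpha^2}\sum_{k>k_0}r_{k-k_0}^2\nu_k\le\frac12.$$

By Lemma 1(a), $\sum_{k>k_0}b_k=\sum_jb_j\sum_{k>k_0}A_{kj}^2/\lambda_k\le N/2$. Therefore

$$N\le2\sum_{k\le k_0}b_k,\qquad Q(a)\le\frac{r_1^2N^2}2\le2r_1^2\Big(\sum_{k\le k_0}b_k\Big)^2. \tag{7.3}$$

Part (a) follows from (7.1).

For part (b), choose $i$ with the largest $b_i$. The value $H(a)$ is a convex combination of $H_{V\setminus\{i\}}(a)$, with weight $1-|a_i|$, and a value of $H$ on the cube. Hence

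$$M-H(a)\ge(1-|a_i|)\delta\ge\delta b_i^2/2.$$

By (7.1) and (7.3), $\delta b_i^2/2\le2k_0^2r_1^2b_i^2$. The assumption on $\delta$ forces $b_i=0$, so $b=0$. ∎

### 7.4 Proof of Theorem 2

Let $\mu=1-\lambda_{\min}(R)$. Interlacing gives $\mu\ge\alpha$ and $\nu_k\le\mu/(k-1)$. Put

$$k_0=\min\{n,\ 1+\lceil10\mu/\alpha\rceil\}\le12\mu/\alpha.$$

If $k_0<n$, then $\nu_{k_0}\le\alpha/10$, and the sum in (3.1) is at most $K^2\alpha^2\mu\log n\le\alpha^2/150$. So (7.3) holds. If $k_0=n$, (7.3) is trivial.

Let $a$ be a maximizer, $p_i=(1-|a_i|)/2$ and $w=\sum_ip_i$. Then $b_i^2\le4p_i$. By (7.3), the Cauchy–Schwarz inequality and (3.2),

$$Q(a)\le8K^2\alpha^2k_0w\le96K^2\mu\alpha w\le\frac{\alpha w}{36\log n}. \tag{7.4}$$

Let $s$ be a sign vector with $s_ia_i\ge0$ for all $i$. Flipping each $s_i$ independently with probability $p_i$ produces a random vector with mean $a$. For $U\subseteq V$, write $w_U=\sum_{i\in U}p_i$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, every $J\subseteq U$ satisfies

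$$\mathbb P[\text{the set flipped inside }U\text{ is }J]\ge4^{-w_U}\prod_{i\in J}p_i. \tag{7.5}$$

*Step 1: $w<2$.* Suppose $w\ge2$. Greedy grouping gives at least $(w-1)/(3/2)\ge w/3$ disjoint sets $U$ with $1\le w_U\le3/2$. Starting from $a$, process these sets in turn. On each one, replace the coordinates by the signs that maximize $H$, holding all other coordinates at their current values.

For the set $U$ being processed, let $D(J)\ge0$ be the amount by which $s$, flipped on $J\subseteq U$, falls short of that maximum. The gain in $H$ equals $\mathbb ED$. The mixed second difference of $D$ in $i$ and $j$ has absolute value $4|\rho_{ij}|$, so

$$D(\emptyset)+D(\{i\})+D(\{j\})+D(\{i,j\})\ge4\alpha.$$

Also, $1/4\le\sum_{i<j}p_ip_j\le3/2$, where sums are over $U$. By (7.5),

$$\mathbb ED\ge\frac18\Big[D(\emptyset)+\sum_ip_iD(\{i\})+\sum_{i<j}p_ip_jD(\{i,j\})\Big]\ge\frac18\cdot\frac23\sum_{i<j}p_ip_j\cdot4\alpha\ge\frac\alpha{12}.$$

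Adding the gains gives $M-H(a)\ge\alpha w/36$. This contradicts (7.1) and (7.4), because $\log n>1$. Thus $w<2$, and the first two claims follow.

*Step 2: exactness.* Now take $U=V$, so that $D$ is the deficit from $M$. Then

$$D(\emptyset)+D(\{i\})=2\big(M-H_{V\setminus\{i\}}(s)\big)\ge2\delta.$$

Since $w<2$, inequality (7.5) gives

$$M-H(a)\ge\frac1{16}\Big[D(\emptyset)+\sum_ip_iD(\{i\})\Big]\ge\frac1{32}\sum_ip_i\cdot2\delta=\frac{\delta w}{16}.$$

If $\delta\ge\alpha/\log n$, this is compatible with (7.1) and (7.4) only when $w=0$.

Finally, let $K=1$ and let $n$ be even. For a maximum cut $s$ of $V\setminus\{i\}$, the sum $\sum_{j\ne i}\rho_{ij}s_j$ is an odd multiple of $\alpha$. Choosing the better sign at $i$ shows that $\delta\ge\alpha$. ∎

### 7.5 Proof of Proposition 3

Let $v_i=(\cos(\pi i/n),\sin(\pi i/n))$, so that $\rho_{ij}=\mu\langle v_i,v_j\rangle$ for $i\ne j$. Then $A\succeq-\mu I$, and $R$ is a correlation matrix once $\mu\le1$.

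The Gram matrix of $k$ planar unit vectors has squared Frobenius norm at least $k^2/2$. For $k\ge4$, the mean of $|\langle v_i,v_j\rangle|$ over pairs is therefore at least $(k-2)/(2k-2)\ge1/3$. Also $\nu_{31}\le\mu/30=\alpha/10$, and the sum in (3.1) is at most $\mu^3\log n=900\alpha^2$.

Let $s$ be a maximum cut and $u=\sum_is_iv_i$. Then $\|u\|\le n$ and $h_i(s)\le\mu|\langle v_i,u\rangle|$. Relabel the lines $\mathbb Rv_i$ in cyclic order, starting from a line perpendicular to $u$. This gives $h_k(s)\le\pi\mu k$.

Put $m=\lceil\sqrt n\rceil$ and $\Sigma=\sum_{m\le k\le n/3}1/k$. Set $b_k=m/k$ for $m\le k\le n/3$, and $b_k=0$ otherwise. Let $a_k=s_k(1-z_k)$, where $z_k=1-\sqrt{1-b_k^2}\le b_k^2$. Then

$$H(a)\ge M-\sum_kh_k(s)z_k-\frac\mu2\sum_kz_k^2\ge M-4\mu m^2\Sigma.$$

The lines with $b_k>0$ lie within an angle $\pi/3$ of each other, so $Q(a)\ge\mu^2m^2(\Sigma^2-\Sigma)/8$. Since $\mu\Sigma\to50$, we get $\rho_G-M\ge(312.5-200-o(1))m^2\ge n$. ∎

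### 7.6 Proof of Theorem 3

We prove the two exactness claims together. In the Gram model, put $r=d^{-1/2}$ and $K=1$. In both models, $r\sqrt n$ is at most a small constant of our choice. Constants below depend only on $K$. We may assume $n$ is large, since the probability bound is otherwise vacuous. Write $L(k)=\log(en/k)$ and $L=L(1)$.

*Step 1: the hypotheses of Theorem 1.* Fix $S$ with $|S|=k$, and let $0\le t\le\sqrt{3n}$. With probability at least $1-4e^{-t^2}$,

$$\|A_S\|\le Cr(\sqrt k+t).$$

For independent centered subgaussian entries, this is [19, Corollary 4.4.8]. In the Gram model, [20, Theorem 5.58] places the singular values of the $d\times k$ matrix of unit vectors within $Cr(\sqrt k+t)$ of $1$, with this probability. That implies the display because $r\sqrt n$ is small.

Take $t^2=3kL(k)$, and use $\binom nk\le e^{kL(k)}$ and $L\le kL(k)\le n$. For some constant $B\ge1$, with probability at least $1-1/n$,

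$$\|A_S\|\le Br\sqrt{|S|\,L(|S|)}\quad\text{for all nonempty }S. \tag{7.6}$$

Next, the $q=\binom k2$ correlations inside $S$ have joint density at most $(K/r)^q$. This is immediate for independent entries. In the Gram model, the density on positive definite correlation matrices is [21, Theorem 5.1.3]

$$\pi^{-q/2}\prod_{j=0}^{k-1}\frac{\Gamma(d/2)}{\Gamma((d-j)/2)}\ (\det R_S)^{(d-k-1)/2}. \tag{7.7}$$

This is at most $d^{q/2}$, because $\det R_S\le1$ and $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$.

Put $\alpha=r/(2e^2K)$. By the volume formula for the $\ell_1$ ball, the mean absolute correlation in $S$ is below $\alpha$ with probability at most $(2\alpha qK/r)^q/q!\le e^{-q}$. Let $k_0=\lceil C_1L\rceil$ with $C_1$ large. A union bound gives the averaging hypothesis with probability at least $1-1/n$.

Let $\mathcal G$ be the event that this hypothesis and (7.6) both hold. On $\mathcal G$ we have $\|A\|\le1/2$, so $R$ is positive definite. Moreover,

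$$\nu_k\le2Br\sqrt{L(k)/k},\qquad r_l^2\le2B^2r^2L(l)\quad(l<n).$$

The second bound follows by applying (7.6) to a vertex together with its $l$ most strongly correlated neighbors. Thus $\nu_{k_0}\le\alpha/10$ when $C_1$ is large. The sum in (3.1) is at most

$$4B^3r^3\sum_{l\le n}L(l)^{3/2}l^{-1/2}\le Cr^3\sqrt n\le\alpha^2/150.$$

By Theorem 1, the instance is exact on $\mathcal G$ provided $2\delta>\epsilon$, where $\epsilon=C_2r^2L^3\le r$. Lemma 2 with $\gamma=0$ also shows that, on $\mathcal G$, a maximum cut $s^*$ satisfies

$$\#\{i:h_i(s^*)\le t\}\le k_0+CL\,(t/r)^2,\qquad t\ge0. \tag{7.8}$$

*Step 2: conditional densities.* At every point of $\mathcal G$, the conditional density of $\rho_{ij}$ given the other entries is at most $C/r$. Only the Gram model needs an argument.

As a function of $x=\rho_{ij}$, the determinant of $R$ is a concave quadratic, and $R$ is positive definite exactly between its roots $x_0\pm w$. At a point of $\mathcal G$ we have $R\succeq I/2$, so $w\ge1/2$. By (7.7), the conditional density is proportional to $(1-(x-x_0)^2/w^2)^p$, where $p=(d-n-1)/2\ge1$. Bernoulli's inequality bounds the integral of this function below by $4w/(3\sqrt p)$. The density is therefore at most $2\sqrt d$.

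*Step 3: the margin.* Identify $s$ with $-s$. Almost surely, all cuts have distinct values. Let $s^*$ and $s'$ be the best and second best cuts. Every value of $H_{V\setminus\{i\}}$ at a sign vector is the average of the values of two different cuts. Hence $2\delta\ge H(s^*)-H(s')$.

Choose the sign of $s'$ so that it differs from $s^*$ on a set $T$ with $1\le|T|\le n/2$. For $\kappa=1,2,4,\dots$, let $\mathcal B_\kappa$ be the event that $\mathcal G$ holds, $H(s^*)-H(s')\le\epsilon$ and $\kappa\le|T|<2\kappa$. Fix $\kappa$ and put $\beta=Br\sqrt{2\kappa L}$.

For $i\ne j$, let $s^+$ and $s^-$ be the best cuts subject to $s_is_j=1$ and $s_is_j=-1$, respectively. They do not depend on $\rho_{ij}$, and $H(s^+)-H(s^-)=2(\rho_{ij}-\theta_{ij})$ for a function $\theta_{ij}$ of the other entries. Define

$$\mathcal E_{ij}=\Big\{s_i\sum_{l\ne i,j}\rho_{il}s_l\le6\beta\ \text{ for both }s=s^+\text{ and }s=s^-\Big\}.$$

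This event is also determined by the other entries. By Step 2,

$$\mathbb P\big[\mathcal G\cap\mathcal E_{ij}\cap\{|\rho_{ij}-\theta_{ij}|\le\epsilon/2\}\big]\le\frac{C\epsilon}r\,\mathbb P[\mathcal E_{ij}]. \tag{7.9}$$

We claim that, on $\mathcal B_\kappa$, at least $\kappa n/4$ of the events on the left occur. For $i\in T$, put $u_i=s_i^*\sum_{l\in T}A_{il}s_l^*$. Since $\|A_T\|\le\beta$, at least half of the $i\in T$ have $|u_i|\le2\beta$. We also have

$$h_i(s^*)+h_i(s')=2u_i,\qquad h_i(s^*)\ge0,\qquad h_i(s')\ge-\epsilon/2.$$

For such $i$, both local fields are at most $5\beta$. For any $j\notin T$, the cuts $s^*$ and $s'$ are $s^+$ and $s^-$ in some order, and $|\rho_{ij}|\le\beta$. This proves the claim.

On $\mathcal G\cap\mathcal E_{ij}$ we have $h_i(s^*)\le7\beta$, since $s^*$ is one of $s^\pm$. Therefore (7.8) gives

$$\sum_{i\ne j}\mathbb P[\mathcal E_{ij}]\le Cn\kappa L^2+n^2\,\mathbb P[\mathcal G^c]\le C'n\kappa L^2.$$

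Summing (7.9) yields $\mathbb P[\mathcal B_\kappa]\le C\epsilon L^2/r$. There are $O(L)$ values of $\kappa$, so the total failure probability is at most $2/n+CrL^6$. This proves both exactness claims.

*Step 4: failure for small $d$.* Let $v_1,\dots,v_n$ be the unit vectors, and put

$$Z=\max_s\Big\|\sum_is_iv_i\Big\|=\max_{\|u\|=1}\sum_i|\langle u,v_i\rangle|.$$

Then $2M=Z^2-n$. Since $R$ has trace $n$ and rank at most $d$,

$$2\rho_G\ge2Q(0)=\|R\|_F^2-n\ge n^2/d-n.$$

It suffices to show that $Z<n/\sqrt d$.

Let $v_{11}$ be the first coordinate of $v_1$. The number $\sqrt d\,\mathbb E|v_{11}|$ is less than $1$ for each $d\ge2$ and tends to $\sqrt{2/\pi}$. It is thus at most $1-2c_0$ for an absolute constant $c_0>0$. Symmetrization and the contraction principle [22] give, with independent uniform signs $\sigma_i$,

$$\mathbb EZ\le n\,\mathbb E|v_{11}|+2\,\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|\le(1-2c_0)\frac n{\sqrt d}+2\sqrt n.$$

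For $d\le c_0^2n/4$, this is at most $(1-c_0)n/\sqrt d$. The function $Z$ is $1$-Lipschitz in each $v_i$. The Poincaré inequality on the sphere has constant $1/(d-1)$ and tensorizes, so $\operatorname{Var}Z\le n/(d-1)$. Chebyshev's inequality gives $\mathbb P[Z\ge n/\sqrt d]\le2/(c_0^2n)$. ∎

### 7.7 Proof of Theorem 4

The objective in (2.1) and Lemma 1 make sense for every symmetric $A$ with zero diagonal. We bound the probability that this objective has a maximizer with $b\ne0$. Put $\eta=r^2\sqrt n/\tau$. We may assume $\eta$ is below a small absolute constant.

We use the following result [23, Theorem 1.2]. If independent variables $W_j$ have densities at most $1/\tau$, then $\sum_jx_jW_j$ has density at most $\sqrt2/(\tau\|x\|)$ for every $x\ne0$.

*Step 1: large sets have large cuts.* Fix a set $S$ of $k=\lfloor n/2\rfloor$ vertices, labeled $1,\dots,k$. Set $s_1=1$. Successively put $\zeta_j=\sum_{i<j}\rho_{ij}s_i$ and let $s_j$ be its sign. Then $M(S)\ge\sum_{j=2}^k|\zeta_j|$.

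Given the entries among the first $j-1$ vertices, $\zeta_j$ has density at most $\sqrt2/(\tau\sqrt{j-1})$. With $l=k-1\ge n/5$, the volume of the $\ell_1$ ball gives

$$\mathbb P[M(S)\le2r^2n^2]\le\frac{(4\sqrt2\,r^2n^2/\tau)^l}{(l!)^{3/2}}\le(C\eta)^l.$$

There are at most $2^n\le32^l$ such sets. So the event $\mathcal G$ that all of them have $M(S)>2r^2n^2$ has probability at least $1-32C\eta$.

*Step 2: the optimum without one vertex.* Let $a^{(i)}$ be the lexicographically first maximizer with vertex $i$ deleted. It is independent of row $i$. We claim that $\|a^{(i)}\|^2\ge n/8$ on $\mathcal G$.

Suppose $k$ of its coordinates have absolute value at most $1/2$. Let $S$ be a set of $k$ such coordinates, and let $s$ be a maximum cut of $S$, extended by zero. The points $a^{(i)}\pm s/2$ lie in the cube. On average they increase $H_{V\setminus\{i\}}$ by $M(S)/4>r^2n^2/2$. Since $0\le Q\le r^2n^2/2$ everywhere, this contradicts optimality. Hence at least $n-k\ge n/2$ coordinates exceed $1/2$ in absolute value, which proves the claim.

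*Step 3: the multipliers.* Define

$$\xi_i=\sum_{j\ne i}\rho_{ij}a^{(i)}_j,\qquad Z_i=\min\{1,\ r^2/|\xi_i|\}\cdot\mathbf 1\{\|a^{(i)}\|^2\ge n/8\}.$$

When the indicator is one, the conditional density of $\xi_i$ given $a^{(i)}$ is at most $4/(\tau\sqrt n)$. Thus $\mathbb P[Z_i>z]\le8\eta/(nz)$. Integration gives

$$\mathbb E\Big(Z_i-\frac1{2n}\Big)_+\le\frac{8\eta}n\log(2n).$$

By Markov's inequality, $\mathbb P[\sum_iZ_i\ge1]\le16\eta\log(2n)$.

Suppose $\mathcal G$ holds and some maximizer has $N=\sum_ib_i>0$. Parts (a) and (c) of Lemma 1 give $|\xi_i|b_i\le\lambda_ib_i\le r^2N$. Hence $b_i/N\le Z_i$ for every $i$, and so $\sum_iZ_i\ge1$. The failure probability is therefore at most $32C\eta+16\eta\log(2n)$. ∎

### 7.8 Proof of Corollary 1

A Borel injection of $\mathbb R$ has a Borel inverse on its image, so $X_i$ and $Y_i$ generate the same $\sigma$-algebra. The two NMC problems therefore have the same feasible random variables, and exactness gives $g_i(Y_i)=s_iX_i$ for a maximum cut $s$. It follows that $(\Lambda^{-1})_{ij}=s_is_j(R^{-1})_{ij}$. For a nondegenerate Gaussian vector, this entry vanishes exactly when $X_i$ and $X_j$ are independent given the other coordinates. Conditional independence depends only on the generated $\sigma$-algebras, so the same holds for $Y$. ∎

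## References

[1] S. Feizi, A. Makhdoumi, K. Duffy, M. Kellis, and M. Médard, "Network maximal correlation," Technical Report MIT-CSAIL-TR-2015-028, 2015.

[2] S. Feizi, A. Makhdoumi, K. Duffy, M. Kellis, and M. Médard, "Network maximal correlation," *IEEE Transactions on Network Science and Engineering*, vol. 4, 2017. arXiv:1606.04789.

[3] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *ZAMM*, vol. 21, 1941.

[4] A. Rényi, "On measures of dependence," *Acta Mathematica Hungarica*, vol. 10, 1959.

[5] H. O. Lancaster, "Some properties of the bivariate normal distribution considered in the form of a contingency table," *Biometrika*, vol. 44, 1957.

[6] Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," *Stochastic Processes and their Applications*, vol. 150, 2022. arXiv:1904.12897.

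[7] S. Feizi and D. Tse, "Maximally correlated principal component analysis," arXiv:1702.05471, 2017.

[8] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM*, vol. 42, 1995.

[9] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," in *STOC*, 2016.

[10] R. G. Palmer and C. M. Pond, "Internal field distributions in model spin glasses," *Journal of Physics F*, vol. 9, 1979.

[11] L. Yan, M. Baity-Jesi, M. Müller, and M. Wyart, "Dynamics and correlations among soft excitations in marginally stable glasses," *Physical Review Letters*, vol. 114, 2015. arXiv:1501.03017.

[12] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*. World Scientific, 1987.

[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, 2006.

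[14] D. Herman, S. Chakrabarti, J. L. Kim, and G. Ozgul, "A fully polynomial approximation algorithm for the Sherrington-Kirkpatrick model," arXiv:2611.05446, 2026.

[15] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

[17] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[18] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, 1976.

[19] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge University Press, 2018.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

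[21] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Chapter 11. Oxford University Press, 2013.

[23] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *International Mathematics Research Notices*, no. 19, 2015.
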